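\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Bulk Kernels of the $q$-Ensembles\\ without Orthogonal Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short derivation of the exact bulk kernels of the $q$-Laguerre and
$q$-Hermite unitary ensembles for every fixed $0<q<1$. The same proof covers
all integrable weights (even, if on the whole line) which in a logarithmic
variable are a Gaussian times a factor that is bounded away from zero and
asymptotically periodic, with period half the mean spacing. The two kernels
given by Blecken, Chen and Muttalib follow, up to corrections of order
$e^{-2\pi^2/\ln(1/q)}$. Their assertion that the two ensembles have identical
bulk statistics needs a correction: the $q$-Hermite kernel is the average of
the $q$-Laguerre kernel and its translate by half a spacing. For the
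approximate $q$-Hermite kernel we also derive the form factor, the variance of
linear statistics and the $\Delta_3$ statistic.
\end{abstract}

The eigenvalues of a unitary random matrix ensemble repel each other
logarithmically and are held together by a potential $V(x)$. All their
correlation functions are determinants of one two-level kernel, and for the
usual strongly confining potentials this kernel tends in the bulk to
$\sin\pi z/\pi z$, where $z$ is the separation in units of the mean spacing
\cite{Mehta}. The situation changes when $V$ grows only like $[\ln x]^2$. For
the $q$-Hermite ensemble, with $q=e^{-\beta}$, Muttalib, Chen, Ismail and
Nicopoulos \cite{MCIN} found the approximate bulk kernel
\begin{equation}\label{K0}
K_0(z)=\frac{\beta}{2\pi}\,\frac{\sin\pi z}{\sinh(\beta z/2)},
\end{equation}
whose statistics pass from Wigner to Poisson type as $\beta$ increases.
Blecken, Chen and Muttalib \cite{BCM} then evaluated the bulk kernel of a
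second model, the $q$-Laguerre ensemble. They concluded that the bulk is
insensitive to the details of a $[\ln x]^2$ potential, and they computed the
long range statistics of (\ref{K0}).

These calculations rest on explicit $q$-orthogonal polynomials and their
asymptotics \cite{CIM,Review}. So do the treatments of the log-normal weight
by Forrester \cite{Forrester} and by Takahashi and Katori \cite{TK}; in the
latter the polynomials have to be expanded beyond leading order. The work
closest to ours is that of Johansson \cite{Johansson} on non-intersecting
Brownian paths with equally spaced endpoints. He starts from a Gram matrix of
Gaussians, converts the kernel into a double contour integral by Cramer's rule
and Vandermonde determinants, and arrives at the case $h=1$ of formula
(\ref{SC}) below. Universality among $[\ln x]^2$ potentials was argued in
\cite{BBP}.

In the present work we show that no formula for the polynomials or for the
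inverse Gram matrix at finite $N$ is needed. In a logarithmic variable the
monomials become translates of one Gaussian. Positivity allows their Gram
matrix to be replaced in the bulk by a Toeplitz matrix, and a two-term
recurrence inverts that matrix and sums the kernel at the same time. Beyond
linear algebra we use only Poisson summation and, to recognize the two
$q$-weights, Jacobi's triple product. The ingredients are old: the passage to
the limit is the finite section method for positive operators \cite{BS}, and
the entries of the inverse are the classical Fourier coefficients of a
reciprocal theta function, familiar from Gaussian interpolation \cite{MS}.
What we add is the short route, and the class of weights that comes with it.

Three statements of \cite{BCM} cannot be proved as printed, and we prove
corrected versions. The $q$-Laguerre kernel given there is accurate when
$e^{-2\pi^2/\beta}$ is small, not when $\beta\gg1$. It equals (\ref{K0}) plus
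a second term, which changes the statistics. Finally, the subleading terms
given for $\Delta_3$ have to be modified.

We first fix the notation. Let $\beta>0$, $q=e^{-\beta}$,
$p=e^{-2\pi^2/\beta}$ and $g(z)=e^{-\beta z^2/2}$. Sums without limits run
over $\mathbb Z$, and integrals without limits over $\mathbb R$. By Poisson
summation the theta functions of nome $p$ have the two forms
\begin{equation}\label{theta}
\begin{aligned}
\theta_3(z)&=\sqrt{\frac{\beta}{2\pi}}\sum_n g(z-n)
 =1+2\sum_{n\ge1}p^{n^2}\cos2n\pi z,\\
\theta_2(z)&=\sqrt{\frac{\beta}{2\pi}}\sum_n(-1)^n g(z-n)
 =2\sum_{n\ge0}p^{(n+1/2)^2}\cos(2n+1)\pi z,
\end{aligned}
\end{equation}
and $\theta_1(z)=\theta_2(z-\frac12)$, $\theta_4(z)=\theta_3(z-\frac12)$.
Note that $\theta_3>0$, and that $\theta_1$ vanishes at the integers.

Consider $N$ levels with joint density proportional to
$\prod_{i<j}(x_i-x_j)^2\prod_i w(x_i)$, where $w=e^{-V}$ is integrable. We
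treat weights on the half line $x>0$, for which we put $x=Ae^{2\beta u}$, and
even weights on the whole line, for which we put $|x|=Ae^{\beta u}$. In either
case we assume that, for some $A>0$,
\begin{equation}\label{class}
\begin{gathered}
w(x)\,|dx|={\rm const}\cdot e^{-2\beta u^2}H(u)\,du,\\
\inf H>0,\qquad H(u)-h(u)\to0\quad(u\to+\infty),
\end{gathered}
\end{equation}
where $h$ is continuous and has period $\frac12$. We choose the constant so
that $h(u)\theta_3(2u)$ has mean one. Let $K_N(u,v)$ be the two-level kernel
in the variable $u$, and define
\begin{equation}\label{SC}
\begin{aligned}
S(u,v)&=\frac{\beta\sqrt{h(u)h(v)}}{2\theta_1'(0)}\,
 \frac{\theta_1(u-v)\,\theta_3(u+v)}{\sinh(\beta(u-v)/2)},\\
C(u,v)&=\frac{\beta\sqrt{h(u)h(v)}}{2\theta_1'(0)}\,
 \frac{\theta_4(u-v)\,\theta_2(u+v)}{\cosh(\beta(u-v)/2)}.
\end{aligned}
\end{equation}
Our main result is the following.

{\em Fix $\beta>0$ and assume {\rm(\ref{class})}. On the half line, as the
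integers $M$ and $N-M$ tend to infinity,
\begin{equation}\label{main}
K_N(u+M,v+M)\longrightarrow K(u,v)=S(u,v)+C(u,v)
\end{equation}
uniformly for bounded $u,v$. On the whole line, as $M$ and $N/2-M$ tend to
infinity, the limit is $S$ for two levels of the same sign and $C$ for two
levels of opposite signs. The same limits result if $N\to\infty$ first and
$M\to\infty$ afterwards.}

The proof for the half line takes three steps. The first is to remove the
dependence on $N$ and on the details of $w$. The function $x^je^{-\beta u^2}$
is a multiple of $\phi_j(u)=e^{-\beta(u-j)^2}$, and
\begin{equation}\label{prod}
\phi_j(u)\phi_l(v)=g(u-v-j+l)\,g(u+v-j-l).
\end{equation}
By definition \cite{Mehta}, $K_N$ is the kernel of the orthogonal projection
onto the span of $\sqrt H\phi_0,\dots,\sqrt H\phi_{N-1}$. Hence
\begin{equation}\label{gram}
K_N(u,v)=\sqrt{H(u)H(v)}\sum_{j,l=0}^{N-1}\phi_j(u)(G^{-1})_{jl}\phi_l(v),
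\end{equation}
where, by (\ref{prod}),
\[
G_{jl}=\int\phi_j\phi_lH\,du=g(j-l)\,\mu_{j+l},\qquad
\mu_n=\int g(2u-n)H(u)\,du.
\]
If $H$ is replaced by $h$, or by $1$, then (\ref{theta}) and our normalization
show that every $\mu_n$ equals $\mu=\sqrt{\pi/2\beta}$. For $H$ itself, choose
$u_0$ so that $|H-h|\le\epsilon$ beyond $u_0$. Then for $n\ge0$
\[
|\mu_n-\mu|\le\epsilon\mu+g(n)e^{2\beta nu_0}\int g(2u)\,(H+h)\,du .
\]
The integral is finite because $w$ is integrable, so $\mu_n\to\mu$.

Let $T$ be the Toeplitz operator on $\ell^2(\mathbb Z)$ with entries $g(j-l)$.
Its symbol $\sqrt{2\pi/\beta}\sum_n e^{-(k-2\pi n)^2/2\beta}$ is continuous,
periodic and positive, so $T\ge\tau$ for some $\tau>0$. Since $\mu T$ is the
Gram matrix for $H=1$, we have $G\ge\mu\tau\inf H$ for all $N$. Now let the
indices of $G$ run from $-M$ to $N-M-1$, let $P$ be the projection onto these
coordinates, and extend $G$ by the identity to an operator $B$ on
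$\ell^2(\mathbb Z)$. The entries of $B$ are bounded by a fixed multiple of
$g(j-l)$ and tend to $\mu g(j-l)$. By dominated convergence $B\to\mu T$
strongly. As the inverses $B^{-1}$ are uniformly bounded,
\[
B^{-1}-(\mu T)^{-1}=B^{-1}(\mu T-B)(\mu T)^{-1}\longrightarrow0
\]
strongly as well. After the shift by $M$, the sum in (\ref{gram}) is
$\langle P\phi(u),B^{-1}\phi(v)\rangle$ with
$\phi(u)=(\phi_j(u))_{j\in\mathbb Z}$. For bounded $u$ these vectors stay in a
compact subset of $\ell^2$, on which strong convergence is uniform. Therefore
$K_N(u+M,v+M)$ converges, uniformly for bounded $u,v$, to
\begin{equation}\label{limit}
K(u,v)=\frac{\sqrt{h(u)h(v)}}{\mu}\sum_{j,l}\phi_j(u)(T^{-1})_{jl}\phi_l(v).
\end{equation}
The lower bound on $G$ also bounds $K_N(u,u)$ independently of $N$. Writing
$K_N$ as a sum over orthonormal functions and using the Cauchy--Schwarz
inequality, we see that $\lim_N K_N(u,v)$ exists. The iterated limit therefore
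agrees with the joint one.

The second step is to invert $T$. Put
\[
a_m=q^{|m|/2}\sum_{r\ge0}(-1)^rq^{r(r+1)/2+r|m|},\qquad
L_\pm(z)=\sum_m(\pm1)^ma_m\,g(z-m).
\]
The first series alternates, so $0<a_m\le q^{|m|/2}$. It is chosen to satisfy
\begin{equation}\label{rec}
q^{-m/2}a_m+q^{(m+1)/2}a_{m+1}=1\qquad(m\in\mathbb Z).
\end{equation}
Indeed, for $m\ge0$ the two series cancel except for the first term, and the
relation is unchanged under $m\to-1-m$. Multiplication by an exponential
shifts a Gaussian:
\[
e^{\pm\beta z/2}g(z-m)=q^{-1/8\mp m/2}\,g(z-m\mp\tfrac12).
\]
Collecting the coefficient of $g(z-m-\frac12)$ and using (\ref{rec}), we get
\[
\big(e^{\beta z/2}\pm e^{-\beta z/2}\big)L_\pm(z)
=q^{-1/8}\sum_m(\pm1)^m g(z-m-\tfrac12).
\]
By (\ref{theta}) this says
\begin{equation}\label{L}
L_-(z)=\mu q^{-1/8}\frac{\theta_1(z)}{\sinh(\beta z/2)},\qquad
L_+(z)=\mu q^{-1/8}\frac{\theta_4(z)}{\cosh(\beta z/2)}.
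\end{equation}
In particular $L_-(n)=0$ at every integer $n\ne0$. But $L_-(n)$ is the $n$th
component of $T$ applied to the nonzero vector $((-1)^ma_m)$. Since $T$ is
invertible and commutes with shifts, $L_-(0)\ne0$ and
$(T^{-1})_{jl}=(-1)^{j-l}a_{j-l}/L_-(0)$.

The third step is to insert this and (\ref{prod}) in (\ref{limit}). The indices
$m=j-l$ and $n=j+l$ run over all pairs of equal parity. We enforce the
restriction with the factor $\frac12[1+(-1)^{m+n}]$, after which the sums over
$m$ and $n$ separate:
\[
K(u,v)=\sqrt{h(u)h(v)}\;
\frac{L_-(u-v)\,\theta_3(u+v)+L_+(u-v)\,\theta_2(u+v)}{L_-(0)} .
\]
By (\ref{L}) this is $S+C$, and (\ref{main}) is proved.

For an even weight on the whole line, $x^je^{-\beta u^2}$ is a multiple of
$({\rm sgn}\,x)^je^{-\beta(u-j/2)^2}$, and even powers are orthogonal to odd
ones. The even powers give half the kernel (\ref{gram}) with $\lceil N/2\rceil$
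levels. The odd powers give, for levels $x$ and $y$, the factor
$\frac12{\rm sgn}(xy)$ times the kernel (\ref{gram}) with $\lfloor N/2\rfloor$
levels and with $H(\cdot+\frac12)$ in place of $H$, evaluated at
$(u-\frac12,v-\frac12)$. The shifted $H$ has the same $h$, and the weight it
defines is integrable because $\mu_1<\infty$. Since $\theta_3(z-1)=\theta_3(z)$
and $\theta_2(z-1)=-\theta_2(z)$, we have $K(u-\frac12,v-\frac12)=(S-C)(u,v)$.
The limit is thus $\frac12[(S+C)\pm(S-C)]$, which completes the proof.

We now apply the result to the two solvable models. Jacobi's triple product
\cite{WW}, with $x=e^{2\beta u+\beta/2}$, reads
\begin{equation}\label{triple}
\begin{aligned}
\prod_{n\ge1}(1+q^{n-1}x)(1+q^n/x)
&={\rm const}\cdot\sum_nq^{n(n-1)/2}x^n\\
&={\rm const}\cdot x\,e^{2\beta u^2}\theta_3(2u),
\end{aligned}
\end{equation}
where the second line follows by completing the square. The $q$-Laguerre
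potential is $V(x)=\sum_{n\ge0}\ln(1+q^nx)$ on the half line, after the factor
$1-q$ of \cite{BCM} has been absorbed into $x$. Since $dx=2\beta x\,du$,
Eq.~(\ref{triple}) gives (\ref{class}) at once, with
\begin{equation}\label{hq}
H(u)=h(u)\prod_{n\ge1}(1+q^n/x),\qquad h(u)=\frac1{\theta_3(2u)}.
\end{equation}

The $q$-Hermite ensemble has $x=\sinh\chi$ and Askey's weight \cite{Askey}
\[
w(x)\,dx=\frac{d\chi}{\prod_{n\ge1}(1+q^ne^{2\chi})(1+q^ne^{-2\chi})}
={\rm const}\cdot\frac{(1+e^{-2\chi})\,e^{-2\beta t^2}}{\theta_3(2t)}\,dt,
\]
where $\chi=\beta(t+\frac14)$ and we have used (\ref{triple}) again. For $x>0$
define $u$ by $2x=e^{\beta(u+1/4)}$. Then $\beta(u-t)=\ln(1-e^{-2\chi})$, so
$t-u$ and its derivative are exponentially small as $u\to+\infty$. Hence
$H(u)-1/\theta_3(2u)\to0$. Also $H$ is continuous and positive, and it tends to
infinity as $u\to-\infty$ because $w(0)>0$. So (\ref{class}) holds with the
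{\em same} $h$ as in (\ref{hq}). For levels of one sign, the $q$-Hermite kernel
is therefore exactly $\frac12[K(u,v)+K(u-\frac12,v-\frac12)]$, where $K$ is the
$q$-Laguerre kernel.

Solvability played no part in the main result. For example, let $V$ be
continuous on $x>0$, with $e^{-V}$ integrable and bounded below by a multiple
of a power of $x$ near the origin, and suppose that
$V(x)=(\ln x)^2/2\beta+\alpha\ln x+{\rm const}+o(1)$ at infinity. Then
(\ref{class}) holds with $A=e^{\beta(1-\alpha)}$ and $h=1$, so all such
potentials have the same bulk kernel.

It remains to recover the elementary formulas. Let $0<\beta\le2\pi^2$. The
Fourier series in (\ref{theta}), together with the inequality
$|\cos(2n+1)\pi z|\le(2n+1)|\cos\pi z|$, show that $\theta_1$, $\theta_2$,
$\theta_3$, $\theta_4$ equal $2p^{1/4}\sin\pi z$, $2p^{1/4}\cos\pi z$, $1$, $1$
respectively, up to factors $1+O(p)$ that are uniform in $z$. In this range of
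$\beta$ the same series keep $\theta_3$ and $\theta_1'(0)/p^{1/4}$ away from
zero. For $h=1/\theta_3(2u)$ or $h=1$ we obtain, uniformly in $u,v$,
\begin{equation}\label{approx}
\begin{aligned}
S(u,v)&=K_0(u-v)\,[1+O(p)],\\
C(u,v)&=\frac{\beta}{2\pi}\,\frac{\cos\pi(u+v)}{\cosh(\beta(u-v)/2)}\,[1+O(p)].
\end{aligned}
\end{equation}
The first line is the $q$-Hermite kernel (\ref{K0}). For the $q$-Laguerre model
we add the two leading terms, put $x=e^{2\beta(u+1/4)}$,
$y=e^{2\beta(v+1/4)}$, and divide by the Jacobian $2\beta\sqrt{xy}$. With
$\xi=(\pi/2\beta)\ln x$ and $\eta=(\pi/2\beta)\ln y$ we have
$\cos\pi(u+v)=\sin(\xi+\eta)$ and $x-y=2\sqrt{xy}\,\sinh\beta(u-v)$, and the
result is
\begin{equation}\label{Lag}
\bar K(x,y)=\frac1{\pi(x-y)}\left[\Big(\frac xy\Big)^{1/4}\sin\xi\cos\eta
-\Big(\frac yx\Big)^{1/4}\sin\eta\cos\xi\right].
\end{equation}
This is Eq.~(3) of \cite{BCM}, with its constant determined and its error
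controlled by (\ref{approx}). The density that it gives in the variable $u$ is
$1+(\beta/2\pi)\cos2\pi u$. This changes sign when $\beta>2\pi$, so for large
$\beta$ the exact form (\ref{SC}) must be used.

The term $C$ cannot be dropped for any $\beta>0$. By (\ref{limit}), $K$ is the
projection onto the closed span of the functions $\sqrt h\phi_j$, whose Gram
matrix is $\mu T$. Thus $\int K(u,v)^2dv=K(u,u)$. The same holds for the
translate $S-C$, and averaging gives $\int(S^2+C^2)\,dv=S(u,u)$. The variance
of the number of levels in an interval $I$ is
$\int_IK(u,u)\,du-\int_I\int_IK^2$ on the half line, and the same with $S$ in
place of $K$ on the whole line. These two variances are therefore
\begin{equation}\label{two}
\int_I\!\int_{I^c}K^2\qquad\mbox{and}\qquad
\int_I\!\int_{I^c}S^2+\int_I\!\int_{\mathbb R}C^2 .
\end{equation}
Since $S$ and $C$ are $O(e^{-\beta|u-v|/2})$, the integrals over $I\times I^c$
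are bounded uniformly in $I$. The last integral grows linearly with the length
of $I$, because $C\not\equiv0$ and $C(u+1,v+1)=C(u,v)$. So the number variance
is bounded in the $q$-Laguerre bulk and unbounded in the $q$-Hermite bulk, and
no unfolding can make the two identical. The saturation was found by Johansson
for his model \cite{Johansson}. On the whole line, $C$ is the ``ghost''
correlation of Canali and Kravtsov \cite{CK}.

We turn to the long range statistics, which as in \cite{BCM} we compute for the
kernel (\ref{K0}). The factor $(\beta z/2)/\sinh(\beta z/2)$ is the
characteristic function of a logistic law, so the Fourier transform of $K_0$ is
an average of translates of the indicator of $[-\pi,\pi]$. It lies between $0$
and $1$, which is the condition for a translation invariant kernel to define a
stationary determinantal process \cite{Soshnikov}. Let $Y=K_0^2$ and
$b(k)=\int Y(z)\cos kz\,dz$. From
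$\sinh^{-2}(\beta z/2)=4\sum_{n\ge1}ne^{-n\beta|z|}$ we get
\[
\int\frac{1-\cos kz}{\sinh^2(\beta z/2)}\,dz
=\frac8\beta\sum_{n\ge1}\frac{k^2}{k^2+n^2\beta^2}
=\frac{4\pi}{\beta^2}F(k)-\frac4\beta,\qquad F(k)=k\coth\frac{\pi k}\beta .
\]
Now $4\sin^2\pi z\,\cos kz$ is the second difference of $1-\cos kz$ in $k$,
with step $2\pi$. Hence
\begin{equation}\label{b}
4\pi b(k)=F(k+2\pi)+F(k-2\pi)-2F(k),
\end{equation}
which is Eq.~(5) of \cite{BCM}. In particular
$\rho=b(0)=\coth(2\pi^2/\beta)-\beta/2\pi^2$ lies between $0$ and $1$.

For a bounded real function $f$ of compact support, the variance of
$\sum_if(u_i)$ is $\int f^2-\iint f(u)f(v)Y(u-v)\,du\,dv$. By Plancherel's
theorem this equals
\begin{equation}\label{var}
\frac1\pi\int_0^\infty[1-b(k)]\,|\hat f(k)|^2dk,\qquad
\hat f(k)=\int f(u)e^{-iku}du .
\end{equation}
As $\beta\to0$, $F(k)\to|k|$ and $b(k)\to(1-|k|/2\pi)_+$, so (\ref{var})
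reduces to the Dyson--Mehta formula. By (\ref{approx}), for $\beta\le2\pi^2$
the variance in the actual $q$-Hermite bulk differs from (\ref{var}) by
$O(p)\int f^2$.

Let $m_j=\int|z|^jY(z)\,dz$. Taking for $f$ the indicator of an interval of
length $s$ gives the number variance
\begin{equation}\label{Vn}
V_n(s)=s-\int(s-|z|)_+Y(z)\,dz=(1-\rho)s+m_1-R(s),
\end{equation}
where $R(s)=\int(|z|-s)_+Y(z)\,dz=O(e^{-\beta s})$ at fixed $\beta$. This exact
expression replaces the approximations (6) and (8) of \cite{BCM}. For $\Delta_3$
we use the standard identity for a stationary sequence \cite{Pandey},
\begin{equation}\label{D3}
\Delta_3(s)=2\int_0^1(1-2r+r^3)\,V_n(rs)\,dr .
\end{equation}
It sends $1$, $s$ and $s^2$ to $\frac12$, $s/15$ and $0$. In the term
containing $R$ we may extend the integral to infinity, at the cost of
$O(e^{-\beta s})$. Since $\int_0^\infty t^jR(t)\,dt=m_{j+2}/[(j+1)(j+2)]$, we
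find for fixed $\beta$ and large $s$
\begin{equation}\label{large}
\Delta_3(s)=\frac{1-\rho}{15}\,s+\frac{m_1}2-\frac{m_2}s+\frac{2m_3}{3s^2}
-\frac{m_5}{10s^4}+O(e^{-\beta s}).
\end{equation}
The slope is the one in Eq.~(11) of \cite{BCM}, where the inverse powers of $s$
are missing. For small $\beta s$ we write
$Y(z)=(\sin\pi z/\pi z)^2[1-\beta^2z^2/12+O(\beta^4z^4)]$, which holds for all
real $z$. Then (\ref{Vn}) and (\ref{D3}) give, with absolute constants in the
error terms,
\begin{equation}\label{small}
\begin{aligned}
V_n(s)&=V_n^{\rm GUE}(s)+\frac{\beta^2s^2}{24\pi^2}+O(\beta^2+\beta^4s^4),\\
\Delta_3(s)&=\Delta_3^{\rm GUE}(s)+O(\beta^2+\beta^4s^4),
\end{aligned}
\end{equation}
where GUE refers to the sine kernel. The term in $\beta^2s^2$ is present in the
number variance but cancels in $\Delta_3$, contrary to Eq.~(10) of \cite{BCM}.

Finally, Eq.~(\ref{b}) describes the correlation hole $1-b(k)$ that was
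proposed in \cite{BCM} as an experimental signature. Its depth $\rho$ goes from
$1$ to $0$ as $\beta$ goes from $0$ to $\infty$, and since $|b(k)|\le\rho$ the
whole curve tends to the Poisson value $1$. This last limit is a statement
about the kernel (\ref{K0}). The $q$-Hermite ensemble follows that kernel while
$p$ is small, and at every $\beta$ its bulk is described exactly by (\ref{SC})
and (\ref{hq}).

\begin{thebibliography}{99}
\bibitem{Mehta} M. L. Mehta, {\em Random Matrices}, 2nd ed.\ (Academic Press,
1991).
\bibitem{MCIN} K. A. Muttalib, Y. Chen, M. E. H. Ismail and V. N. Nicopoulos,
Phys.\ Rev.\ Lett.\ {\bf 71}, 471 (1993).
\bibitem{BCM} C. Blecken, Y. Chen and K. A. Muttalib, J. Phys.\ A {\bf 27},
L563 (1994). Our equation numbers and comments refer to the preprint
{\em Transitions in Spectral Statistics} of November 1993.
\bibitem{CIM} Y. Chen, M. E. H. Ismail and K. A. Muttalib, J. Phys.: Condens.\
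Matter {\bf 4}, L417 (1992); {\bf 5}, 177 (1993).
\bibitem{Review} K. A. Muttalib, Y. Chen and M. E. H. Ismail,
arXiv:cond-mat/0112386.
\bibitem{Forrester} P. J. Forrester, J. Stat.\ Phys.\ {\bf 76}, 331 (1994); see
also arXiv:2011.11783, Proposition 4.1.
\bibitem{TK} Y. Takahashi and M. Katori, arXiv:1312.5848.
\bibitem{Johansson} K. Johansson, Commun.\ Math.\ Phys.\ {\bf 252}, 111 (2004);
arXiv:math/0404133, Theorems 2.6 and 2.8.
\bibitem{BBP} E. Bogomolny, O. Bohigas and M. P. Pato, Phys.\ Rev.\ E {\bf 55},
6707 (1997).
\bibitem{BS} A. B\"ottcher and B. Silbermann, {\em Introduction to Large
Truncated Toeplitz Matrices} (Springer, 1999).
\bibitem{MS} V. Maz'ya and G. Schmidt, {\em Approximate Approximations}
(American Mathematical Society, 2007). For the $\sin/\sinh$ approximation to
the Gaussian interpolating function see also J. P. Boyd and L. Wang, Appl.\
Math.\ Comput.\ {\bf 215}, 2215 (2009).
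\bibitem{WW} E. T. Whittaker and G. N. Watson, {\em A Course of Modern
Analysis}, 4th ed.\ (Cambridge University Press, 1927), Chapter 21.
\bibitem{Askey} R. Askey, in {\em $q$-Series and Partitions}, edited by
D. Stanton (Springer, 1989).
\bibitem{CK} C. M. Canali and V. E. Kravtsov, arXiv:cond-mat/9504048.
\bibitem{Soshnikov} A. Soshnikov, Russian Math.\ Surveys {\bf 55}, 923 (2000).
\bibitem{Pandey} A. Pandey, Ann.\ Phys.\ (N.Y.) {\bf 119}, 170 (1979).
\end{thebibliography}
\end{document}
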